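# Three Moments or Three Parameters: When Fisher-non-degenerate Policies Admit the $\varepsilon^{-2}$ Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Wei and Chen showed that natural policy gradient with Hessian-aided momentum reaches global $\varepsilon$-optimality with $\tilde{\mathcal O}(\varepsilon^{-2})$ samples. They assume pointwise bounds on the derivatives of the log-policy, and note that several of their estimates need only bounds in expectation. We determine how far this assumption can be weakened. Suppose that the score has $m\ge2$ moments, the log-policy Hessian has $m/2$ moments, the objective is gradient dominated, and the number $d$ of parameters is fixed. We show that $\tilde{\mathcal O}(\varepsilon^{-2})$ samples from policies in the class suffice if and only if $m\ge3$ or $d\le3$. For $m<3$ and $d\ge17$, the optimal exponent is exactly $(m+1)/(m-1)$. The lower bounds hold for one fixed Gaussian scale mixture whose Fisher matrix is a constant multiple of the identity.

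## 1 Introduction

Policy search treats reinforcement learning as an optimization problem. Consider a Markov decision process (MDP) with rewards in $[-1,1]$, discount factor $\gamma\in[0,1)$ and initial distribution $\rho$. Given policies $\pi_\theta$ with $\theta\in\mathbb R^d$, the aim is to maximize
$$J(\theta)=\mathbb E\Big[\sum_{h\ge0}\gamma^hr^h\Big],\qquad s^0\sim\rho,\quad a^h\sim\pi_\theta(\cdot|s^h).$$
We write $J^*=\sup_\theta J(\theta)$ and call an output $\hat\theta$ *$\varepsilon$-optimal* if $\mathbb E[J^*-J(\hat\theta)]\le\varepsilon$.

The NPG-HM method of Feng, Wei and Chen [1] has sample complexity $\tilde{\mathcal O}(\varepsilon^{-2})$ for Fisher-non-degenerate policies. Its analysis combines gradient dominance with a variance bound for a Hessian estimator. Remark 4.4 of [1] observes that the accompanying smoothness, gradient variance and truncation estimates need only
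$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^2\le M,\qquad \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla^2\log\pi_\theta(a|s)\|\le M,\tag{1.1}$$
whereas the Hessian estimator appears to need more. We ask whether any method keeps the $\varepsilon^{-2}$ rate under (1.1) and, if not, what must be added.

Fisher non-degeneracy makes this a question in fixed dimension. If the Fisher matrix is at least $\mu_FI$, taking its trace and using (1.1) gives $d\le M/\mu_F$. A hard instance whose dimension grows with $1/\varepsilon$ therefore cannot keep the constants of [1] fixed.

### 1.1 Related works

**Sample complexity for global convergence.** Under (1.1) and gradient dominance, Yuan, Gower and Lazaric [2] obtained $\tilde{\mathcal O}(\varepsilon^{-3})$ for vanilla policy gradient. The exponent $2$ is reached under pointwise bounds in [1, 3, 4]. Cesani, Papini and Restelli [5] reach it with a bounded, mean-square Lipschitz score, and they prove an $\Omega(\varepsilon^{-2})$ lower bound. Naskar et al. [6] show that dominance on all of $\mathbb R^d$ already makes every policy near-optimal. We therefore impose it only on the initial superlevel set, as in [7].

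**Lower bounds.** The stochastic oracle lower bounds in [7, 8, 9] use a dimension that grows with the required accuracy. Paczolay et al. [10] prove lower bounds for policy optimization in a black-box model that hides states and actions. In our model the policy class is known, all interactions are observed, and the dimension is constant.

**Optimization in fixed dimension.** Hidden paths underlie the lower bounds of Aldous [11] and Vavasis [12]. Bubeck and Mikulincer [13] introduced gradient flow trapping for exact oracles. Our algorithm for $d\le3$ runs the parallel trapping of Hollender and Zampetakis [14] on chained noisy estimates. Our algorithm for general $d$ uses the defensive importance sampling of [10], nested across scales in the spirit of [15, 16].

### 1.2 Main contributions

- With fewer than three moments, four parameters already force a polynomial loss over $\varepsilon^{-2}$. With 17 parameters the optimal exponent is $(m+1)/(m-1)$. Under (1.1) it equals $3$, the exponent obtained in [2] without variance reduction.
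- Both thresholds are sharp. Condition (1.1) suffices for $\tilde{\mathcal O}(\varepsilon^{-2})$ when $d\le3$, and three moments suffice in every dimension.

**Table 1.** Exponent of $1/\varepsilon$ in the sample complexity.

| Moments | Dimension | Lower bound | Upper bound |
|---|---|---|---|
| $m\ge3$ | any | $2$ | $2$ |
| $m\ge2$ | $d\le3$ | $2$ | $2$ |
| $2\le m<3$ | $4\le d\le16$ | $2+\frac{(3-m)^3}{27-(3-m)^3}$ | $\min\{\frac{m+1}{m-1},\frac{d+1}2\}$ |
| $2\le m<3$ | $d\ge17$ | $\frac{m+1}{m-1}$ | $\frac{m+1}{m-1}$ |

### 1.3 Paper organization

Section 2 collects basic estimates, and Section 3 states the results. Section 4 gives the construction and derives the theorems from several lemmas. Section 5 concludes, and Section 6 proves the lemmas.

## 2 Preliminaries

Policies have positive densities that are twice continuously differentiable in $\theta$. Norms are Euclidean or spectral. Constants $c,C>0$ may depend on all fixed problem parameters, including $d$, but never on $\varepsilon$. We write $\Lambda=\log(1/\varepsilon)$, and $\tilde{\mathcal O}$ hides powers of $\Lambda$.

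### 2.1 Policy gradient

Draw $n\ge0$ with probability $(1-\gamma)\gamma^n$ and run $\pi_\theta$ through step $n$. Let $\tau$ be this rollout, $p_\theta$ its density, and $R(\tau)=r^n/(1-\gamma)$. Then $J(\theta)=\int Rp_\theta$.

Under (1.1), conditioning on $n$ and applying Minkowski's inequality bounds $\int p_\theta\|\nabla\log p_\theta\|^2$ and $\int\|\nabla^2p_\theta\|$ uniformly in $\theta$. Integrating along segments then shows that $\nabla J=\int R\nabla p_\theta$ and that $\nabla J$ is $L$-Lipschitz for a constant $L$. Moreover, $R\nabla\log p_\theta$ is an unbiased gradient estimator with bounded second moment.

### 2.2 Mean estimation

Suppose $\mathbb E\|Z\|^q\le V$ with $1<q\le2$. Then $\mathbb EZ$ can be estimated within $\delta$, with failure probability $\beta\le1/2$, from
$$C\big(1+V^{1/(q-1)}\delta^{-q/(q-1)}\big)\log(1/\beta)\tag{2.1}$$
independent copies. Indeed, symmetrization gives $\mathbb E\|\sum_{i\le n}(Z_i-\mathbb EZ)\|^q\le2^qnV$. So the mean of one group of copies is within $\delta/3$ with probability $3/4$. Take $C\log(1/\beta)$ groups and select a group mean that is within $2\delta/3$ of more than half of them [17].

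## 3 Moment Conditions and Sample Complexity

### 3.1 Setting

**Assumption 3.1.** For some $m\ge2$ and $M>0$, and for all $s$ and $\theta$,
$$\mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla\log\pi_\theta(a|s)\|^m\le M^{m/2},\qquad \mathbb E_{a\sim\pi_\theta(\cdot|s)}\|\nabla^2\log\pi_\theta(a|s)\|^{m/2}\le M^{m/2}.$$

The case $m=2$ is (1.1). The limit $m=\infty$ is the assumption of [1].

**Assumption 3.2.** For the initial parameter $\theta_1$ and some $\mu>0$,
$$\|\nabla J(\theta)\|\ge\mu\,(J^*-J(\theta))\quad\text{whenever }J(\theta)\ge J(\theta_1).$$

**Definition 3.1.** A *learner* knows the policy class, $\theta_1$ and the constants above. At each step it may restart from $\rho$, and it chooses any $\theta$. It then observes an action drawn from $\pi_\theta$, the reward and the next state. One step is one sample. Computation is unrestricted.

The lower bounds use a single state and random rewards $\pm1$. Duplicating the state puts such rewards in the form $r(s,a,s')$ used in [1]. Actions are pairs $(j,y)$ with $j\in\{0,1,\dots\}$ and $y\in\mathbb R^d$, and
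$$\pi_\theta(j,y)=\nu_j\,\mathcal N(y;\theta,\sigma_j^2I),\qquad \sigma_j=2^{-j},\qquad \nu_j\propto\frac{\sigma_j^m}{(j+1)^2}.\tag{3.1}$$
The score is $(y-\theta)/\sigma_j^2$ and the log-policy Hessian is $-I/\sigma_j^2$. Since $\sum_j\nu_j\sigma_j^{-m}<\infty$, Assumption 3.1 holds with $M=M(m,d)$. The Fisher matrix is $(\sum_j\nu_j\sigma_j^{-2})I\succeq I$ at every $\theta$.

### 3.2 Main results

**Theorem 3.1.** Fix $2\le m<3$, $d\ge4$, $\gamma\in[0,1)$, the class (3.1), $\theta_1=0$ and $\mu=1/2$. Suppose a learner uses $N$ samples and is $\varepsilon$-optimal on every single-state MDP satisfying Assumption 3.2.

(a) For all sufficiently small $\varepsilon$,
$$N\ge c\,\Lambda^{-5}\,\varepsilon^{-2-\frac{(3-m)^3}{27-(3-m)^3}}.$$

(b) If $d\ge17$ and $b<\frac{m+1}{m-1}$, then $N\ge\varepsilon^{-b}$ for all sufficiently small $\varepsilon$.

**Theorem 3.2.** Under Assumptions 3.1 and 3.2, some learner is $\varepsilon$-optimal with $\tilde{\mathcal O}(\varepsilon^{-b})$ samples, where
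$$b=\max\Big\{2,\ \min\Big\{\frac{m+1}{m-1},\frac{d+1}2\Big\}\Big\}.$$

**Remark 3.1.** The exponent is never below $2$, by the usual two-point argument (compare [5]). Take $\pi_\theta=\mathcal N(\theta,I)$ and mean rewards $\pm4(1-\gamma)\varepsilon\operatorname{sign}(y^{(1)})$, where $y^{(1)}$ is the first coordinate of the action. Both instances satisfy Assumption 3.2 with $\theta_1=0$ and $\mu=1/2$. Their optimality gaps sum to $8\varepsilon$ at every $\theta$, while each sample contributes $\mathcal O(\varepsilon^2)$ to the KL divergence.

**Remark 3.2.** Definition 3.1 requires actions to come from the policy class. This restriction can be dropped if the moments are averaged over states. Take $\gamma=0$ and let $j\sim\nu$ in (3.1) be the state. Our proof of Theorem 3.1 lets the learner choose $y$ freely after seeing $j$. For $\gamma=0$, the proof of Theorem 3.2 uses only averaged moments. Thus, for contextual bandits with averaged moments, Table 1 holds over all algorithms.

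**Remark 3.3.** In [1], the compatible approximation assumption enters only through a dominance inequality (Lemma 4.6 there). Assumption 3.2 is the localized, bias-free form of that inequality, measured against the best policy in the class. We do not claim that our instances have small transferred approximation error. Analyses that use compatibility in other ways, such as [4, 6], are outside the scope of Theorem 3.1.

## 4 Proof of Main Theorems

The lemmas in this section are proved in Section 6.

### 4.1 Lemmas for the upper bound

A *halving routine* takes a point $\theta$ with $J(\theta)\ge J(\theta_1)$ and $J^*-J(\theta)\le\Delta$, where $\varepsilon/2\le\Delta\le2/(1-\gamma)$. Provided all its estimates (2.1) succeed, it returns $\theta'$ with $J(\theta')\ge J(\theta)$ and $J^*-J(\theta')\le\Delta/2$. We take $\beta$ to be a fixed large power of $\varepsilon$.

**Lemma 4.1.** For $m\ge2$, there is a halving routine using $\tilde{\mathcal O}(\Delta^{-\max\{2,(d+1)/2\}})$ rollouts.

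**Lemma 4.2.** For $2\le m\le3$, there is a halving routine using $\tilde{\mathcal O}(\Delta^{-(m+1)/(m-1)})$ rollouts.

### 4.2 The hard instances

Let $2\le m<3$, put $D=d-1\ge3$, and write points as $(t,x)\in\mathbb R\times\mathbb R^D$.

The idea is to place the optimum at the end of a chain of thin tubes, called rooms, joined by much thinner passages. Scanning a cross-section for a passage of radius $w$ takes about $w^{-D}$ tests, each costing $w^m\varepsilon^{-2}$ samples. This is prohibitive because $D>m$. The alternative is to detect a slope of size $\varepsilon$ in each room. For $1/\ell$ rooms of length $\ell$, that costs $\ell^{m-3}\varepsilon^{-2}$ in total. Nesting chains inside rooms allows $\ell$ to approach $\varepsilon^{1/(m-1)}$.

**From functions to rewards.** Let $S_j$ be convolution with $\mathcal N(0,\sigma_j^2I)$, and let $\mathcal L$ be the Laplacian. We say that $g$ has *envelope $\mathcal E$ at scale $l$* if $|g|+\sigma_l^4|\mathcal L^2g|\le\mathcal E$ pointwise. The next lemma is a Calderón-type reproducing formula.

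**Lemma 4.3.** There are linear operators $\Psi_j$ such that $g=\sum_{j\ge0}S_j\Psi_jg$ for every bounded $g$ with four bounded continuous derivatives. They satisfy:

(i) If $g$ has envelope $\mathcal E$ at scale $l\ge0$, then $|\Psi_jg|\le Cc_{jl}A_{jl}\mathcal E$. Here $c_{jl}=\min\{1,16^{l-j}\}$, and $A_{jl}$ is convolution with a probability measure that does not depend on $g$.

(ii) For $j\ge1$, $|\Psi_jg|\le C\min\{\sigma_j\|\nabla g\|_\infty,\ \sigma_j^4\|\mathcal L^2g\|_\infty\}$.

Call $g$ *admissible* if $|\Psi_jg|\le\nu_j/2$ for all $j$. In that case, give action $(j,y)$ a $\pm1$ reward with mean $(1-\gamma)\Psi_jg(y)/\nu_j$. The resulting objective is exactly $J=g$.

**Lengths.** Fix an integer $K\ge1$, on which constants may now depend. Choose $\ell_{-1}=\ell_0=1>\ell_1>\dots>\ell_{K+2}\ge\varepsilon$ with $\ell_{k+1}\le\ell_k/8$ for $k\ge0$, and
$$\frac{\ell_{k-1}}{\ell_k}\le\Big(\frac{\ell_{k+1}}{\ell_{k+2}}\Big)^2\quad(0\le k\le K),\qquad \varepsilon\Lambda^4\ell_k\le\ell_{k+3}^m\quad(0\le k<K).\tag{4.1}$$
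Set
$$\Gamma=\ell_K^{3-m}+\sum_{k=0}^K\ell_{k-1}^3\,\ell_{k+2}^{D-m}\,\ell_{k+1}^{-D}.\tag{4.2}$$

**Random tree.** Take an ordered tree of depth $K$ in which a node of depth $k<K$ has $\lfloor\ell_k/\ell_{k+1}\rfloor$ children. Each node $v$ has a center $o_v$ and an exit $e_v$ in $\mathbb R^D$. The root has center $0$. For $v$ of depth $k$ and each child $u$, put
$$o_u=o_v+\ell_{k+1}\xi_u,\qquad e_v=o_v+\ell_{k+1}\xi_v'.$$
All $\xi,\xi'$ are uniform in the ball of radius $1/2$. Each leaf also has a delay $\eta_v$, uniform in $[0,\ell_K]$. All these variables are independent.

**Layers.** Let $\chi(s)=(1+e^{1/s-1/(1-s)})^{-1}$ on $(0,1)$, extended by $0$ on the left and $1$ on the right. This function is smooth, and
$$\chi(s)+\chi(1-s)=1,\qquad 8\chi(1-\chi)\le\chi'\le C\sqrt\chi.\tag{4.3}$$
We treat the coordinate $t$ as time. At each time there is a stack of layers, numbered $1,\dots,n$ from the bottom. Layer $i$ has a height $h_i\ge0$ and a *shape* $(z_i,w_i)$, consisting of a center and a radius. Define
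$$P_i(t,x)=\chi\Big(2-\frac{\|x-z_i(t)\|}{w_i(t)}\Big),\qquad f(t,x)=t-\sum_{i=1}^nh_i(t)\big(1-P_i(t,x)\big).\tag{4.4}$$
By default, the top layer gains height at rate $2$ and nothing else changes. There are three moves. For a move starting at $t_0$ with duration $\ell$, write $\omega=\chi((t-t_0)/\ell)$.

- *Split.* Add a new top layer of height zero, with the shape of the former top. During the move the new layer grows at rate $2\omega$, and the former top at rate $2(1-\omega)$.
- *Morph to $(z,w)$.* The top shape is $(1-\omega)$ times its initial value plus $\omega(z,w)$.
- *Merge.* The layer just below the top, of initial height $h$, has height $h(1-\omega)$. The top receives $h\omega$ in addition to its default growth. The emptied layer is then removed.

**Tours.** The tour of a node $v$ of depth $k$ starts with top shape $(o_v,\ell_{k+1})$. It ends with top shape $(e_v,\ell_{k+2})$ and the same number of layers. For $k<K$ it proceeds as follows, with each move lasting $\ell_{k+1}$.

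1. Split.
2. For each child $u$ in order: morph to $(o_u,\ell_{k+3})$, morph to $(o_u,\ell_{k+2})$, and run the tour of $u$.
3. Morph to $(e_v,\ell_{k+3})$, then to $(e_v,\ell_{k+2})$.
4. Merge.

The tour of a leaf $v$ lasts $4\ell_K$. Measure $t$ from its start and write $\eta=\eta_v$. During $[0,3\ell_K]$ the existing top layer grows at rate $2(1-\chi(t/\ell_K-2))$. A new layer of the same shape is placed above it, with height
$$\phi_\eta(t)=2(t-\eta)\,\chi\Big(\frac{t-\eta}{\ell_{K+1}}\Big)+2\eta\,\chi\Big(\frac t{\ell_K}-2\Big).\tag{4.5}$$
The new layer morphs to $(e_v,\ell_{K+2})$ during $[\eta+\ell_{K+1},\eta+2\ell_{K+1}]$. A merge occupies $[3\ell_K,4\ell_K]$. Since $\phi_\eta(t)=2t$ for $t\ge3\ell_K$, later heights do not depend on $\eta$.

For $-1<t\le0$ there is one layer, with shape $(0,\ell_1)$ and height $2+2t$. The root's tour occupies $[0,T]$, and only default growth occurs afterwards. By induction, a tour at depth $k$ has a deterministic duration of at most $C\ell_k$. In particular $T\le C$. The function $f$ is smooth, and $n\le K+2$.

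Finally, take a smooth increasing bijection $U:\mathbb R\to(-1,T+1)$ with bounded derivatives, such that $U(t)=t$ on $[0,T]$ and $U'\ge c(T+1-U)$ for $t\ge0$. Exponential tails achieve this. Put $F(t,x)=f(U(t),x)$.

**Lemma 4.4.** We have $F(0)=0$ and $\sup F=T+1$. There is a constant $c_0>0$ such that $\|\nabla F\|\ge c_0(T+1-F)$ on $\{F\ge0\}$. If $F(t,x)>T$, then $\|x-e_{\rm root}\|\le2\ell_2$.

The hard objective is $g(\theta)=4\varepsilon F(\theta/c_0)$. By Lemma 4.4 it satisfies Assumption 3.2.

**Comparison instances.** Fix a leaf $v$, and count $v$ among its own ancestors. Call a layer *young* if it is created at or after the start of the tour of $v$. Write $f=(t-\sum_ih_i)+\sum_ih_iP_i$, and form $f^v$ by two changes:

- Delete the young layers from $\sum_ih_iP_i$.
- In $t-\sum_ih_i$, replace $\phi_{\eta_v}$ by $\bar\phi(t)=2t\chi(t/\ell_K-2)$, in the local time of $v$.

Define $g^v$ from $f^v$ as $g$ was defined from $f$. The *hidden variables* are $\eta_v$, the offsets $\xi'$ of the ancestors of $v$, and the offsets $\xi,\xi'$ of the nodes whose tours start after that of $v$. Let $\mathcal F_v$ be generated by all the other variables. Layers that are not young never move once the tour of $v$ has started. Hence $g^v$ is $\mathcal F_v$-measurable.

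**Lemma 4.5.** For sufficiently small $\varepsilon$, $g$ and every $g^v$ are admissible.

We give the learner extra power. In each round it submits a sequence $\mathbf y=(y_j)_{j\ge0}$, and observes $j\sim\nu$ and the reward of $(j,y_j)$. Sampling from $\pi_\theta$ is a randomized special case. Let $\mathrm{KL}_v(\mathbf y)$ be the KL divergence of this observation under $g^v$ relative to $g$.

**Lemma 4.6.** There are deterministic functions $I_v\ge0$ such that, for every $\mathbf y$,
$$\mathbb E[\mathrm{KL}_v(\mathbf y)\mid\mathcal F_v]\le I_v(\mathbf y),\qquad \operatorname*{average}_{\text{leaves }v}I_v(\mathbf y)\le\iota:=C\Lambda^4\varepsilon^2\Gamma.$$

### 4.3 Proof of Theorem 3.1

Suppose $N\le1/(256\iota)$. Run the learner on the random instance $g$, and let $\mathbf y^1,\dots,\mathbf y^N$ be its queries. By Lemma 4.6, some fixed leaf $v$ has $\mathbb E\sum_iI_v(\mathbf y^i)\le1/256$. Modify the learner to abort before any query that would take this sum above $1/32$. By Markov's inequality, it aborts under $g$ with probability at most $1/8$.

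Under $g^v$, the modified learner's history is independent of the hidden variables given $\mathcal F_v$. Consider the joint law of the tree variables and the history. By the chain rule, its KL divergence under $g^v$ relative to $g$ is at most $1/32$. By Pinsker's inequality, the total variation distance is at most $1/8$.

By Lemma 4.4, a gap below $4\varepsilon$ requires locating $e_{\rm root}$ within $2\ell_2$. This point is hidden, so under $g^v$ that event has probability at most $(4\ell_2/\ell_1)^D\le1/8$. The original learner therefore has gap at least $4\varepsilon$ under $g$ with probability at least $5/8$. On some realization it is not $\varepsilon$-optimal. We conclude that
$$N\ge c\,\Lambda^{-4}\varepsilon^{-2}/\Gamma.\tag{4.6}$$

*Part (a).* Take $K=1$ and $s=3-m$, and put
$$\delta=(\varepsilon\Lambda^4)^{1/(27-s^3)},\qquad \ell_1=\delta^{s^2},\qquad\ell_2=\delta^{s^2+3s},\qquad\ell_3=\delta^{s^2+3s+9}.$$
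Since $m(s^2+3s+9)=27-s^3$, we have $\ell_3^m=\varepsilon\Lambda^4$. The successive ratios are $\delta^{s^2},\delta^{3s},\delta^9$, so all length conditions hold for small $\varepsilon$. For $D=3$, each of the three terms of $\Gamma$ equals $\delta^{s^3}$, and none increases with $D$. Now (4.6) gives (a).

*Part (b).* Put $\lambda=\varepsilon^{1/(m-1)}$, $q=4/5$ and $\ell_k=\lambda^{1-q^k}$ for $k\ge0$. Since $2q^2>1$ and $mq^3>1$, the length conditions hold for fixed $K$ and small $\varepsilon$.

The term of the sum in (4.2) with index $k$ equals $\lambda^{3-m-E_k}$, where
$$E_0=3+(D-m)q^2-Dq,\qquad E_k=q^{k-1}\big(3+(D-m)q^3-Dq^2\big)\quad(k\ge1).$$
These numbers are negative for $D\ge16$ and $m\ge2$. Hence $\Gamma\le C\ell_K^{3-m}$, and
$$N\ge c\,\Lambda^{-4}\,\varepsilon^{-2-\frac{3-m}{m-1}(1-q^K)}.$$
The exponent tends to $(m+1)/(m-1)$ as $K\to\infty$. Choose $K$ so that it exceeds $b$. ∎

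### 4.4 Proof of Theorem 3.2

If $m>3$, Jensen's inequality gives Assumption 3.1 with $m=3$. Starting from $\Delta=2/(1-\gamma)$, apply the cheaper halving routine $\mathcal O(\Lambda)$ times, until the gap is at most $\varepsilon/2$.

To make the sample budget deterministic, abort if a rollout exceeds $C\Lambda$ steps. There are only polynomially many rollouts and estimates. For suitable $C$ and $\beta$, the total failure probability is therefore at most $(1-\gamma)\varepsilon/4$. Failures add at most $\varepsilon/2$ to the expected gap. ∎

## 5 Conclusions

Under gradient dominance, the pointwise bounds behind the $\varepsilon^{-2}$ rate of [1] can be replaced by three moments, or by (1.1) when there are at most three parameters. Outside these two cases the rate is unattainable, even with an isotropic Fisher matrix. The exact exponent for $m<3$ and $4\le d\le16$ remains open, and we have not tried to minimize the number 17. Our upper bounds use other algorithms, so it also remains open how many moments NPG-HM itself needs.

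## 6 Proofs of Technical Lemmas

### 6.1 Proof of Lemma 4.1

Put $\zeta=\mu\Delta/10$. We maintain a box $B$, an interior point $x$, and a number $\zeta'\in[\zeta,2\zeta]$ such that
$$J(y)-J(x)\le\zeta'\|y-x\|\quad\text{for all }y\in\partial B.\tag{6.1}$$
Initially $x$ is the input, $\zeta'=\zeta$, and $B$ is the cube centered at $x$ with half-side $10/\mu$. Each step multiplies a longest side by $2/3$. After $n=\mathcal O(\Lambda)$ steps the diameter is at most $\zeta/L$.

**One step.** Let $W$ be the length of a longest side and $\delta=\zeta W/(12n)$. Let $Y$ be the union of the two cross-sections at one third and two thirds of that side. We construct below a continuous function $G$ on $Y$ with
$$J(y)-J(x)-2\delta\le G(y)\le J(y)-J(x).$$
Let $x'$ maximize $G(y)-\zeta'\|y-x\|$ over $Y$ if the maximum is positive. Otherwise put $x'=x$.

In both cases $J(x')-J(x)\ge\zeta'\|x'-x\|$. The inequality is strict if $x'\ne x$, so $x'$ is interior by (6.1). The triangle inequality shows that (6.1) holds with $x'$ in place of $x$, and that
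$$J(y)-J(x')\le\zeta'\|y-x'\|+2\delta\quad(y\in Y).$$
The cross-section farther from $x'$ is at distance at least $W/6$. Cut there, keep the part containing $x'$, and increase $\zeta'$ by $\zeta/n$. This preserves (6.1).

**Termination.** By (6.1), the function $J(y)-3\zeta\|y-x\|$ attains its maximum over the final box at an interior point. There $\|\nabla J\|\le3\zeta$. Hence $\|\nabla J(x)\|\le4\zeta$. Since $J(x)$ never decreased, Assumption 3.2 bounds the gap by $\Delta/2$.

**Constructing $G$.** Put nested dyadic grids of levels $0,\dots,i^*$ on each cross-section. Choose $i^*$ minimal so that multilinear interpolation of $J$ from the finest grid has error at most $\delta/2$. This error is at most $CL4^{-i^*}W^2$, so $2^{i^*}=\tilde{\mathcal O}(\zeta^{-1/2})$.

Link each point of level $i$ to a nearest point of level $i-1$, and link level $0$ to $x$. Level $i$ has $\mathcal O(2^{i(d-1)})$ links of length $\mathcal O(2^{-i}W)$. For a link $[y,y']$, draw $\theta$ uniformly on it and $\tau\sim p_\theta$. Then
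$$R(\tau)\langle\nabla\log p_\theta(\tau),y'-y\rangle$$
has mean $J(y')-J(y)$ and second moment at most $C\|y'-y\|^2$.

Estimate each link within $\delta/(2i^*+2)$. Summing along links, interpolating and subtracting $\delta$ gives $G$. By (2.1), the number of rollouts is
$$\tilde{\mathcal O}\Big(\sum_{i\le i^*}2^{i(d-1)}(1+4^{-i}\zeta^{-2})\Big)=\tilde{\mathcal O}\big(\zeta^{-\max\{2,(d+1)/2\}}\big).\qquad∎$$

### 6.2 Proof of Lemma 4.2

Conditioning on the rollout length and using Minkowski's inequality gives
$$\int p_\theta^{1-m}\|\nabla p_\theta\|^m\le C,\qquad\int p_\theta^{1-m/2}\|\nabla^2p_\theta\|^{m/2}\le C.\tag{6.2}$$

**Gradient differences.** Let $\|\theta'-\theta\|\le h$. Sample from $\bar p=(p_\theta+p_{\theta'})/2$ and put $Z=R(\nabla p_{\theta'}-\nabla p_\theta)/\bar p$. The transition probabilities cancel, so $Z$ is computable. Its mean is $\nabla J(\theta')-\nabla J(\theta)$, and (6.2) gives $\mathbb E\|Z\|^m\le C$.

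Write $p_u=p_{\theta+u(\theta'-\theta)}$ and $V=\int_0^1|\partial_up_u^{1/m}|\,du$. Jensen's inequality and (6.2) give $\int V^m\le Ch^m$. The event $\mathcal B=\{V^m>\bar p\}$ thus has probability at most $Ch^m$. By Cauchy–Schwarz,
$$\mathbb E\big[\|Z\|^{m/2}1_{\mathcal B}\big]\le Ch^{m/2}.$$
Outside $\mathcal B$ we have $p_u\le C\bar p$ for all $u$. Therefore
$$\mathbb E\big[\|Z\|^{m/2}1_{\mathcal B^c}\big]\le Ch^{m/2}\int_0^1\!\!\int p_u^{1-m/2}\|\nabla^2p_u\|^{m/2}\,du\le Ch^{m/2}.$$
Put $q=(m+1)/2\in(1,2]$. Hölder's inequality between the orders $m/2$ and $m$ gives $\mathbb E\|Z\|^q\le Ch^{q-1}$. By (2.1), the gradient difference can be estimated within $\delta$ from $\tilde{\mathcal O}(1+h\delta^{-b})$ rollouts, where $b=(m+1)/(m-1)$.

**The routine.** Put $\zeta=\mu\Delta/10$, $\alpha=\zeta/L$, $n=\lceil\Delta/(\alpha\zeta)\rceil$ and $\delta=\zeta/(2+\log_2n)$. Let $\theta^0$ be the input, and let $u_0$ estimate $\nabla J(\theta^0)$ within $\delta$.

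For $i\ge1$, let $k_i$ be the largest power of two dividing $i$. Obtain $u_i$ by adding to $u_{i-k_i}$ an estimate, within $\delta$, of $\nabla J(\theta^i)-\nabla J(\theta^{i-k_i})$. Return $\theta^i$ if $\|u_i\|\le4\zeta$ or $i=n$. Otherwise set $\theta^{i+1}=\theta^i+\alpha u_i/\|u_i\|$.

Each $u_i$ is a sum of at most $2+\log_2n$ estimates, so its error is at most $\zeta$. Each step therefore gains at least $3\alpha\zeta-L\alpha^2/2\ge2\alpha\zeta$. The routine thus stops before step $n$, at a point with $\|\nabla J\|\le5\zeta$. Assumption 3.2 bounds the gap there by $\Delta/2$.

Finally, $n\alpha\le C$ and $\sum_{i\le n}k_i\le n(1+\log_2n)$. The total cost is $\tilde{\mathcal O}(\delta^{-2}+n+\delta^{-b})=\tilde{\mathcal O}(\Delta^{-b})$. ∎

### 6.3 Proof of Lemma 4.3

Put $Q_j=S_j(2I-S_j)=I-(I-S_j)^2$ and $Q_{-1}=0$, and define
$$\Psi_j=(2I-S_j)(Q_{j+1}-Q_{j-1}).$$
Then $S_j\Psi_j=Q_jQ_{j+1}-Q_{j-1}Q_j$. The sum telescopes, and $Q_jQ_{j+1}g\to g$ uniformly.

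Each $\Psi_j$ is convolution with a signed measure of total variation at most $18$. For $j\ge1$,
$$Q_{j+1}-Q_{j-1}=(I-S_{j-1})^2-(I-S_{j+1})^2,\qquad I-S_j=-\frac12\int_0^{\sigma_j^2}e^{u\mathcal L/2}\mathcal L\,du.$$
So $\Psi_jg$ is also $\sigma_j^4$ times the convolution of $\mathcal L^2g$ with a signed measure of bounded total variation. Use the first representation for $j\le l$ and the second for $j>l$. Normalizing the absolute values of these measures proves (i).

The second representation, together with $|(I-S_j)g|\le C\sigma_j\|\nabla g\|_\infty$, proves (ii). ∎

### 6.4 Proof of Lemma 4.4

**Geometry.** For layers $i<j$ we always have
$$\|z_j-z_i\|+w_j\le w_i.\tag{6.3}$$
This holds at the endpoints of every move, and it is a convex condition on the top shape. It implies $P_1\ge\dots\ge P_n$.

If $\nabla_xP_i\ne0$, then $\|x-z_i\|>w_i\ge\|z_n-z_i\|$. It follows that $\langle\nabla_xP_i,\nabla_xP_n\rangle\ge0$. Together with (4.3), this gives
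$$\|\nabla_xf\|\ge\Omega:=h_n\|\nabla_xP_n\|\ge8\frac{h_n}{w_n}P_n(1-P_n).\tag{6.4}$$
Only the top layer moves, and its center and radius have bounded speed. Hence $h_n|\partial_tP_n|\le C\Omega$.

**Heights.** During a split the top two layers have the same shape. The same is true in a leaf until local time $\eta+\ell_{K+1}$. At such times, regard them as one layer. Put $H_i=\sum_{j\ge i}h_j$. We claim that, for $t\ge0$,
$$h_n\ge w_n,\qquad 2\le H_i'\le Ch_n/w_n.\tag{6.5}$$

At depth $k$, a new layer has height at least $\ell_{k+1}$ before its shape changes. The tour of a child hands this height back to the top layer. Radii in a depth-$k$ tour are at most $\ell_{k+1}$. This proves $h_n\ge w_n$.

The definitions of the moves and (4.5) give $2\le H_i'\le C$, except for the top layer in a merge. In a merge at depth $k$, we have $H_n'=2+h\omega'$ with $h\le C\ell_{k-1}$. Also $w_n=\ell_{k+2}$ and $h_n\ge\ell_k+h\omega\ge2\sqrt{\ell_kh\omega}$. By (4.3) and (4.1),
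$$h\omega'\le\frac{Ch\sqrt\omega}{\ell_{k+1}}\le C\sqrt{\frac h{\ell_k}}\,\frac{h_n}{\ell_{k+1}}\le\frac{Ch_n}{\ell_{k+2}}.$$
This proves (6.5).

**The gradient.** With $P_0=1$, summation by parts gives
$$\partial_tf=1-\sum_{i=1}^nH_i'(P_{i-1}-P_i)+h_n\partial_tP_n.$$
The differences $P_{i-1}-P_i$ are nonnegative and sum to $1-P_n$. Apply (6.4) and (6.5):

- If $P_n\le1/2$, then $\partial_tf\le-1+2P_n+C\Omega\le-1+C'\Omega$.
- If $P_n\ge1/2$, then $\partial_tf\ge1-C(h_n/w_n)(1-P_n)-C\Omega\ge1-C'\Omega$.

Thus $\|\nabla f\|\ge c$ for all $t\ge0$. This proves dominance for $0\le t\le T$. Points with $t<0$ have $F<0$ and need not be considered.

For $t>T$ there is one layer, and $F=U-h(1-P)$ with $h\ge2+2U$. So $F\ge0$ forces $P\ge1/2$, and (6.4) gives $\|\nabla F\|\ge h(1-P)$. We also have $\|\nabla F\|\ge c\min\{1,U'\}\ge c'(T+1-U)$. Adding these bounds proves dominance.

The remaining assertions follow from $F\le U$, the initial shape $(0,\ell_1)$, and the final shape $(e_{\rm root},\ell_2)$. ∎

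### 6.5 Proof of Lemma 4.5

Here and in Section 6.6 we compute envelopes for $F$. Passing to $g$ rescales their argument and multiplies them by at most $C\varepsilon$.

Take a smooth dyadic partition of unity $(\psi_l)$ on $(0,\infty)$, with $\psi_l$ supported in $[\sigma_l/2,2\sigma_l]$. For a layer with height $h$ and shape $(z,w)$, put $\bar h=\sum_{i=0}^4w^i|h^{(i)}|$. In every morph, the radius and the displacement are at most twice the duration. Hence $\|z^{(i)}\|+|w^{(i)}|\le Cw^{1-i}$ for $1\le i\le4$. The piece $\psi_l(w)hP$ therefore has, at scale $l$, the envelope
$$C\bar h\;1\{\sigma_l/2\le w\le2\sigma_l\}\;1\{\|x-z\|\le2w\}.\tag{6.6}$$
Only indices $0\le l\le C\Lambda$ occur. For these, $m<4$ gives
$$\sum_jc_{jl}/\nu_j\le C\Lambda^2\sigma_l^{-m}.\tag{6.7}$$

A tour at depth $k$ adds total height at most $C\ell_k$. Every nonlinear change in a height takes at least as long as the layer's radius. This has two consequences:

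- Layers created in the tour have $\bar h\le C\ell_k$ before its final merge.
- The two layers in that merge have $\bar h\le C\ell_{k-1}$.

During a tour at depth $k$, layer $k+2$ has radius at least $\ell_{\min\{k+3,K+2\}}$. In the final merge its radius is $\ell_{k+2}$. The bottom layer always has $\bar h\le C$ and radius at least $\ell_2$. So every layer satisfies
$$\varepsilon\bar hw^{-m}\le C\varepsilon\max_{0\le k<K}\ell_k\ell_{k+3}^{-m}\le C\Lambda^{-4}.$$
At most $K+2$ layers are present at any time. By Lemma 4.3(i), (6.6) and (6.7), the terms $hP$ contribute at most $C/\Lambda$ to $|\Psi_jg|/\nu_j$.

The remaining part of $F$ depends only on $t$. It is bounded and $C$-Lipschitz, with fourth derivative at most $C\ell_{K+1}^{-3}$. By Lemma 4.3(ii) and the boundedness of $\Psi_0$, it contributes at most $C\varepsilon\Lambda^2\ell_{K+1}^{1-m}\le C\Lambda^{-2}$. The same estimates apply to $g^v$. ∎

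### 6.6 Proof of Lemma 4.6

Fix $v$ and $t$. Let $a$ be the deepest ancestor of $v$ whose tour contains $t$, taking the root if $t\notin[0,T]$. Let $k$ be its depth, and put $b_v(t,x)=\Gamma/\ell_k$. A node of depth $k$ has at most a fraction $2^k\ell_k$ of the leaves below it. Hence
$$\operatorname*{average}_vb_v(t,x)\le C\Gamma.\tag{6.8}$$

We claim that $f-f^v$, after the time change $U$, is a sum of pieces indexed by $0\le l\le C\Lambda$ whose envelopes at scale $l$ satisfy
$$\sigma_l^{-m}\,\mathbb E[\mathcal E_l(t,x)^2\mid\mathcal F_v]\le Cb_v(t,x).\tag{6.9}$$
The difference consists of $\bar\phi-\phi_\eta$ and the young layers. Only boundedly many of these terms are present at once, so we may treat them separately.

**The delay.** In the local time of $v$,
$$\phi_\eta-\bar\phi=2(t-\eta)\,\chi\Big(\frac{t-\eta}{\ell_{K+1}}\Big)\Big(1-\chi\Big(\frac t{\ell_K}-2\Big)\Big).$$
Multiply by $\psi_l(\ell_{K+1}+t-\eta)$. The resulting piece is supported in the tour of $v$ and vanishes unless $\sigma_l\le8\ell_K$. Its envelope there is $C\sigma_l1\{|t-\eta|\le2\sigma_l\}$. Its contribution to (6.9) is at most
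$$C\sigma_l^{3-m}/\ell_K\le C\ell_K^{2-m}\le C\Gamma/\ell_K.$$

**Young layers.** By (6.6), it suffices to bound
$$X=\mathbb E\big[\bar h^2w^{-m}1\{\|x-z\|\le2w\}\mid\mathcal F_v\big].$$
If $z$ has conditional density at most $C\ell^{-D}$, the indicator has expectation at most $C(w/\ell)^D$. We use this fact, the inequality $D>m$, and the bounds on $\bar h$ from Section 6.5. There are no young layers before the tour of $v$. Four cases remain.

1. *The time $t$ is in the final merge of $a$, or $t>T$.* The young layer has shape $(e_a,\ell_{k+2})$, and $e_a$ has conditional density at most $C\ell_{k+1}^{-D}$. Thus $X\le C\ell_{k-1}^2\ell_{k+2}^{D-m}\ell_{k+1}^{-D}$.

2. *We have $k<K$, and $t$ is in a morph leaving the exit of a child $u$ of $a$.* The radius is $\ell_{k+3}$. The center is a convex combination of $e_u$ and the next destination, and each contains its own independent hidden offset. One of the two weights is at least $1/2$, so the density is at most $C\ell_{k+2}^{-D}$. Thus $X\le C\ell_k^2\ell_{k+3}^{D-m}\ell_{k+2}^{-D}$.

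3. *We have $k<K$, and $t$ is at any other time.* Then $t$ is in the tour of a later child $u$, or in an expanding morph at $o_u$ or $e_a$. Each young layer has radius at most $\ell_{k+2}$. Its center is $\ell_{k+1}\xi_u$, or $\ell_{k+1}\xi_a'$, plus a term independent of that offset. Thus $X\le C\ell_k^2\ell_{k+2}^{D-m}\ell_{k+1}^{-D}$.

4. *We have $k=K$, and $t$ is before the merge.* The layer vanishes before local time $\eta$. After local time $\eta+2\ell_{K+1}$, the bound of case 1 applies. The probability that $t$ lies between these two times is at most $2\ell_{K+1}/\ell_K$, and then $\bar h\le C\ell_{K+1}$. Condition on $\eta$. If the morph has $\omega\le1/2$, then $w\ge\ell_{K+1}/2$. Otherwise the center has density at most $C\ell_{K+1}^{-D}$. Either way, this period contributes at most $C\ell_{K+1}^{3-m}/\ell_K$.

By (4.2), every case gives $X\le C\Gamma/\ell_k$. This proves (6.9).

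**The divergence.** Two $\pm1$ variables with means in $[-1/2,1/2]$ have KL divergence at most $4/3$ times the squared difference of their means. Hence
$$\mathrm{KL}_v(\mathbf y)\le\frac43\sum_j\frac{\big(\Psi_j(g-g^v)(y_j)\big)^2}{\nu_j}.$$
Put $\tilde b_v(\theta)=b_v(\theta/c_0)$. By Lemma 4.3(i), Cauchy–Schwarz and (6.9), the conditional expectation of the right side is at most
$$I_v(\mathbf y):=C\Lambda\varepsilon^2\sum_{l\le C\Lambda}\sum_j\frac{c_{jl}^2\sigma_l^m}{\nu_j}\,(A_{jl}\tilde b_v)(y_j).$$
This function is deterministic. Averaging over $v$ commutes with $A_{jl}$, so (6.7) and (6.8) bound its average by $C\Lambda^4\varepsilon^2\Gamma$. ∎

## References

[1] J. Feng, K. Wei and J. Chen. Global convergence of natural policy gradient with Hessian-aided momentum variance reduction. arXiv:2401.01084, 2024.

[2] R. Yuan, R. M. Gower and A. Lazaric. A general sample complexity analysis of vanilla policy gradient. AISTATS, 2022.

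[3] I. Fatkhullin, A. Barakat, A. Kireeva and N. He. Stochastic policy gradient methods: improved sample complexity for Fisher-non-degenerate policies. ICML, 2023.

[4] W. U. Mondal and V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. AISTATS, 2024.

[5] L. Cesani, M. Papini and M. Restelli. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

[6] A. Naskar, S. Ganesh, N. Saxena, W. U. Mondal and V. Aggarwal. Beyond uniform Fisher non-degeneracy: exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.

[7] S. Masiha, N. Kiyavash and P. Thiran. Sharp first-order lower bounds under α-Polyak–Łojasiewicz conditions. arXiv:2606.28278, 2026.

[8] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.

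[9] A. Fradin, A. Sadiev, L. Condat and P. Richtárik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.

[10] G. Paczolay, M. Papini, A. M. Metelli, I. Harmati and M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

[11] D. Aldous. Minimization algorithms and random walk on the d-cube. Annals of Probability, 1983.

[12] S. A. Vavasis. Black-box complexity of local minimization. SIAM Journal on Optimization, 1993.

[13] S. Bubeck and D. Mikulincer. How to trap a gradient flow. COLT, 2020.

[14] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. COLT, 2023.

[15] D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS, 2018.

[16] H. Asi, V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in ℓ₁ geometry. ICML, 2021.

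[17] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
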